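# Robust Merging into a Single Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the correlation among information sources is unknown, the robustly optimal way to combine them depends on the decision at hand. I ask how much is lost if the sources are merged once, into a probability forecast that all decision makers take at face value. States, signals and actions are finite, and loss is the worst-case shortfall from the full-information payoff. With two states, one randomized forecast keeps every decision maker's loss within a factor $(1+e)/2$ of her robust optimum. With $n\ge3$ states, no constant factor is possible. If likelihood ratios are at most $\Lambda$, the best factor that can be guaranteed for arbitrarily many sources is $(\log\Lambda)^{(n-1)/2+o(1)}$, for fixed $n$ as $\Lambda\to\infty$. The upper bound is attained by a deterministic forecast. It extends to any compact, convex, state-by-state ambiguity that satisfies an analogous ratio bound.

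## 1 Introduction

Before a storm, a flood agency consults several hydrological models. It knows the record of each model, but the models share gauges and code, and floods are too rare to reveal how their errors move together. The agency publishes one probability of flooding. A farmer will move his livestock even if this number is small. A hospital will evacuate only if it is large. What number should be published?

De Oliveira, Ishii, and Lin [2021], henceforth DIL, solve the problem of each of these users separately. With two states and two actions, the best guarantee against unknown correlation comes from following one source. But the right source depends on payoffs. The farmer should follow a model that seldom misses a flood, and the hospital should follow one that seldom raises a false alarm. If only the second model sounds the alarm, the hospital evacuates while the farmer does nothing. No probability induces this behavior. Robust strategies therefore do not merge the sources into a belief, and an agency that must publish a belief cannot implement them.

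This paper measures the cost of merging into a belief. A forecast has *price* at most $\kappa$ if every user who best responds to it has a worst-case loss at most $\kappa$ times that of her own robustly optimal strategy. The same forecast must serve all priors, all finite action sets and all payoffs.

With two states, the price is a small constant. For any sources, one randomized forecast preserves every two-action user's false negative rate and multiplies her false positive rate by at most $e$. The constant $e$ is optimal for this guarantee. A symmetrized version has price at most $(1+e)/2\approx1.86$ in all decision problems.

The main result concerns $n\geq 3$ states. Here the price is unbounded, but it grows only with the strength of individual signals. If likelihood ratios are at most $\Lambda$, some deterministic forecast has price at most $C_n(\log\Lambda)^{(n-1)/2}$, however many sources and signals there are. A lower bound matches this up to a power of $\log\log\Lambda$. The lower bound holds even if each user compares the forecast only with her best single source.

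The forecast is constructed as a fixed point. Beliefs are placed on a logarithmic grid, and at each grid point the signals are used to pick a state whose weight should be lowered. The published forecast is a point near which every state is picked. A splitting argument makes the price proportional to the square root of the size of the grid.

This construction applies well beyond unknown correlation. It bounds the cost of using one posterior for all decisions under any compact, convex, state-by-state ambiguity with bounded ratios. In that larger class, the exponent $(n-1)/2$ is optimal even for two states. So unknown correlation is as hard as any such ambiguity when $n\ge3$, in terms of the exponent, and is an exception when $n=2$.

## 2 Related Literature

The model and the benchmark are those of DIL. The revised version of their paper [2026] characterizes the robust value with many states by concavification and bounds the number of sources needed. In both versions, the strategy is built for a given decision problem. I use their binary-state theorems in Sections 5 and 7.2. Lemma 2 is a variant of the duality behind their Theorem 3.

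The closest classical result is due to Huber and Strassen [1973]. For two hypotheses described by 2-alternating capacities, they find one likelihood ratio that is minimax at every threshold. Example 1 shows that unknown correlation admits no such statistic, and Theorem 2 gives an approximate substitute for any finite number of hypotheses. That robust beliefs depend on the decision problem is familiar from Grünwald and Dawid [2004] and Hanany and Klibanoff [2007]. To my knowledge, the rate at which the cost of removing this dependence grows has not been determined before.

Work on robust aggregation often fixes the objective. Arieli, Babichenko, and Smorodinsky [2018] use quadratic loss, and Arieli et al. [2025] study a binary decision with symmetric sources. Guo, Li, and Mu [2026] derive a robust benchmark for a decision maker who sees several calibrated forecasts. Tang and Zhang [2026] combine experts into a single expert that is approximately Blackwell undominated among those that can be constructed. One forecast for many losses is also the goal of Gopalan et al. [2022] and Kleinberg et al. [2023]. Their forecasters learn from realized outcomes, which the forecaster here cannot do.

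Several tools are borrowed. Choosing a classifier to suit the user's costs is the ROC convex hull method of Provost and Fawcett [2001]. The random grid in Theorem 1 and the constant $e$ come from online bidding [Chrobak et al., 2008]. Bounding many losses with one family of nonnegative scores is close to Grünwald [2023], and fixed-point forecasts appear in Vovk, Takemura, and Shafer [2005]. Lemma 3 uses the first-order condition of proportional fairness [Kelly, Maulloo, and Tan, 1998].

## 3 Model

The states are $\Theta=\{1,\dots,n\}$, with $n\ge2$. Source $j=1,\dots,m$ is an experiment $P_j:\Theta\to\Delta(Y_j)$ with a finite signal set. Let $\mathbf Y=Y_1\times\dots\times Y_m$. Let $\mathcal P_\theta$ be the set of distributions on $\mathbf Y$ with marginals $P_j(\cdot|\theta)$, and write
$$\overline E_\theta f=\max_{P\in\mathcal P_\theta}\sum_{\mathbf y}P(\mathbf y)f(\mathbf y).$$
*Likelihood ratios are at most $\Lambda$* if $P_j(y_j|\theta)\le\Lambda P_j(y_j|\theta')$ for all $j,y_j,\theta,\theta'$.

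A user has a prior $\nu$, a finite action set $A$ and a utility function $\rho$. Her problem is summarized by the prior-weighted loss
$$\ell(\theta,a)=\nu(\theta)\Big[\max_{a'}\rho(\theta,a')-\rho(\theta,a)\Big].$$
Thus a **decision problem** is any $\ell\ge0$ with $\min_a\ell(\theta,a)=0$ for every $\theta$.

Nature chooses a correlation in each state. The worst-case loss of a strategy $\sigma:\mathbf Y\to\Delta(A)$, and the smallest such loss, are
$$R(\sigma;\ell)=\sum_\theta\overline E_\theta\,\ell(\theta,\sigma(\cdot)),\qquad R^*(\ell)=\min_\sigma R(\sigma;\ell).$$
So $R^*(\ell)$ is the full-information payoff minus DIL's maxmin value.

### 3.1 Forecasts

A **forecast** is a possibly random map from $\mathbf Y$ to $\Delta(\Theta)$. It may depend on the sources, but not on the user. An announcement $x$ is read as the posterior under a uniform prior. Each user combines it with her own prior and so chooses an action that attains
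$$g(x)=\min_{a\in A}\sum_\theta x_\theta\,\ell(\theta,a).$$
The same formula defines $g$ on $\mathbb R^n_+$, where it is increasing and homogeneous of degree one.

**Definition 1.** *The **price** of a forecast is the infimum of the numbers $\kappa$ such that, in every decision problem $\ell$, best responding to the forecast, with some rule for breaking ties, has worst-case loss at most $\kappa R^*(\ell)$.*

The worst case is taken separately for each user. Nature knows the forecast but not the outcome of its randomization.

## 4 Nature's Problem

Nature can realize any partial assignment of probability that respects the marginals.

**Lemma 1.** *If a nonnegative measure on $\mathbf Y$ has $j$th marginal at most $P_j(\cdot|\theta)$ for every $j$, then it is dominated by some $P\in\mathcal P_\theta$. Hence, if likelihood ratios are at most $\Lambda$,*
$$\overline E_\theta f\le\Lambda\,\overline E_{\theta'}f\qquad\text{for all }f\ge0\text{ and all }\theta,\theta'.\tag{1}$$

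*Proof.* The residual marginals have a common total mass. Add any coupling of them. For (1), apply the first statement in state $\theta'$ to $P/\Lambda$, where $P\in\mathcal P_\theta$. □

Now fix vectors $v^1,\dots,v^N\in\mathbb R^n_{++}$. Nature harms a user by creating events with likelihoods proportional to $v^i$, on which the signals reveal nothing further.

**Definition 2.** *A vector $\mu\in\mathbb R^N_+$ is **concealable** if there are $P_\theta\in\mathcal P_\theta$ and functions $q_i:\mathbf Y\to\mathbb R_+$ such that*
$$\sum_{\mathbf y}q_i(\mathbf y)=\mu_i\quad\text{for all }i,\qquad\sum_iv^i_\theta\,q_i(\mathbf y)\le P_\theta(\mathbf y)\quad\text{for all }\theta,\mathbf y.$$

The set $\mathcal M$ of concealable vectors is compact and convex.

A **score** is a map $\psi:\mathbf Y\to\mathbb R^n_+$. Its **cost** is $\|\psi\|=\sum_\theta\overline E_\theta\psi_\theta$. Cost is monotone, subadditive and positively homogeneous.

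**Lemma 2.**

1. *For every decision problem and every $\mu\in\mathcal M$, we have $\sum_i\mu_i\,g(v^i)\le R^*(\ell)$.*
2. *For every $h\in\mathbb R^N_+$, there is a score $\psi$ with $v^i\cdot\psi(\mathbf y)\ge h_i$ for all $i,\mathbf y$, and $\|\psi\|=\max_{\mu\in\mathcal M}h\cdot\mu$.*

*Proof.* Against the distributions in Definition 2, any strategy loses at least
$$\sum_{\mathbf y}\sum_iq_i(\mathbf y)\sum_\theta v^i_\theta\,\ell(\theta,\sigma(\mathbf y))\ge\sum_i\mu_i\,g(v^i).$$

For the second part, let $H=\{u\in\mathbb R^n_+:v^i\cdot u\ge h_i\text{ for all }i\}$. Truncating coordinates at $\max_{i,\theta}h_i/v^i_\theta$ maps $H$ into itself, so scores may be restricted to a compact convex set. By the minimax theorem,
$$\min_{\psi:\mathbf Y\to H}\|\psi\|=\max_{(P_\theta)}\sum_{\mathbf y}\min_{u\in H}\sum_\theta P_\theta(\mathbf y)u_\theta.$$
By linear programming duality, the inner minimum equals the maximum of $\sum_ih_iq_i(\mathbf y)$ over $q(\mathbf y)\geq0$ with $\sum_iv^i_\theta q_i(\mathbf y)\le P_\theta(\mathbf y)$ for all $\theta$. The right side is therefore $\max_{\mu\in\mathcal M}h\cdot\mu$. □

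## 5 Binary State Spaces

Let $n=2$. Consider a user who either acts or abstains. Acting in state 1 is a false positive and costs $\tau>0$. Abstaining in state 2 is a false negative and costs 1. She acts if the announced odds $x_2/x_1$ exceed $\tau$, and abstains if they are below $\tau$.

A *single-source test* is a deterministic rule that depends on at most one source. By DIL's Theorem 1, her robust loss is
$$r(\tau)=\min\,(\tau\alpha+\beta),$$
where the minimum is over the false positive and false negative rates $(\alpha,\beta)$ of single-source tests.

### 5.1 An Example

**Example 1.** *There are two binary sources, with error rates $(\alpha,\beta)=(0.2,0.1)$ and $(0.1,0.2)$. The farmer loses 1 from a false positive and 2 from a false negative. For the hospital these costs are reversed. The farmer's best source is the first and the hospital's is the second. Each has robust loss $0.4$.*

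*Fix a forecast. Let $p,q,o$ be the probabilities that the farmer acts at the profiles $(-,+)$, $(+,-)$ and $(-,-)$. Suppose that in state 1 the sources never err together, and that in state 2 the first errs only when the second does. The farmer then loses at least*
$$0.2q+0.1p+0.7o+2\,[\,0.1(1-o)+0.1(1-q)\,]\ \ge\ 0.4+0.1p.$$
*By symmetry, the hospital's worst-case loss is at least $0.4+0.1(1-p')$, where $p'$ is the probability that it acts at $(-,+)$. The hospital acts only when the farmer does, so $p'\le p$. One of them therefore loses at least $0.45$, and every forecast has price at least $9/8$.*

### 5.2 A Constant Price

The conflict in Example 1 remains bounded as sources are added.

**Theorem 1.** *Let $n=2$.*

1. *For any sources, there is a randomized forecast with the following property. For every $\tau>0$, some single-source test attaining $r(\tau)$ has rates $(\alpha,\beta)$ such that, under every correlation, the user who acts when $x_2/x_1\ge\tau$ has false positive rate at most $e\alpha$ and false negative rate at most $\beta$.*
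2. *Part 1 is false if $e$ is replaced by any smaller constant.*
3. *For any sources, some randomized forecast has price at most $(1+e)/2$.*

*Proof.* The function $r$ is concave and piecewise linear. So there are breakpoints $0=\tau_0<\dots<\tau_s=\infty$ and single-source tests $T_1,\dots,T_s$ such that $T_i$ is optimal for every finite $\tau\in(\tau_{i-1},\tau_i]$. Their rates satisfy $\alpha_1>\dots>\alpha_s$ and $\beta_1<\dots<\beta_s$.

Draw $U$ uniformly from $[0,1)$. Put two tests in the same bin if their false positive rates lie in the same interval $(e^{U-k-1},e^{U-k}]$, with $k$ an integer. A test with $\alpha_i=0$ has its own bin. Each nonempty bin is a block of consecutive indices, and its first test is its *leader*. Find the last bin whose leader is positive and announce the odds $\tau_i$, where $i$ is the last index in that bin. If no leader is positive, announce odds zero.

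A user with $\tau\in(\tau_{i-1},\tau_i]$ acts exactly when the leader of $T_i$'s bin, or of a later bin, is positive. Her false negative rate is at most that of her own leader, which is at most $\beta_i$.

If $\alpha_i=0$, her false positive rate is zero. Otherwise the upper endpoint of her bin is $\alpha_ie^V$, where $V$ is uniform on $[0,1)$. Under any correlation, the union bound shows that her false positive rate is at most
$$\mathbb E[\alpha_ie^V]\sum_{k\ge0}e^{-k}=\alpha_i(e-1)\frac e{e-1}=e\alpha_i.$$
This proves part 1. Part 2 is proved in Appendix A.1.

For part 3, form a mirror forecast. Bin the tests by $\beta_i$, and let the last test in each bin lead. Call index $i$ *active* if the leaders of its bin and of all earlier bins are positive. The active indices form an initial segment $\{1,\dots,i^*\}$, possibly empty. Announce $\tau_{i^*}$, with $i^*=0$ in the empty case. The same argument gives error rates at most $(\alpha_i,e\beta_i)$. If a fair coin chooses between the two forecasts, the user with threshold $\tau$ loses at most $\frac{1+e}2r(\tau)$.

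Now take any decision problem. Discard duplicate actions and those weakly dominated by mixtures of the others. Order the rest as $a_1,a_2,\dots$ by increasing loss in state 1, and put
$$d_k=\ell(2,a_k)-\ell(2,a_{k+1})>0,\qquad t_k=\frac{\ell(1,a_{k+1})-\ell(1,a_k)}{d_k}.$$
The $t_k$ are increasing. It is a best response to move from $a_k$ to $a_{k+1}$ exactly when $x_2/x_1\ge t_k$. The resulting loss is the sum over $k$ of $d_k$ times the loss of the user with threshold $t_k$. This is DIL's canonical decomposition, and their Theorem 2 states that $R^*(\ell)=\sum_kd_k\,r(t_k)$. Summing the bounds proves part 3. □

## 6 General State Spaces

The last step above rests on a special feature of two states: one correlation is worst for all thresholds at once. With more states this fails, and no constant bounds the price. The main theorem identifies how fast it grows.

**Theorem 2.**

1. *Let $n\ge2$, and let likelihood ratios be at most $\Lambda$. There is a deterministic forecast whose price, however ties are broken, is at most*
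$$8n^{3/2}\Big(1+n\big\lceil\log_2(4n\Lambda)\big\rceil\Big)^{(n-1)/2}.$$
2. *Let $n\ge3$. There is $c_n>0$ such that, for all sufficiently large $\Lambda$, there are sources with likelihood ratios at most $\Lambda$ for which every forecast, randomized or not, has price at least*
$$c_n\left(\frac{\log\Lambda}{\log\log\Lambda}\right)^{(n-1)/2}.$$
*This remains true if $R^*(\ell)$ is replaced by the loss from the user's best single source.*

### 6.1 Splitting the Beliefs

A forecast can be justified by a separate score at each of $N$ beliefs. This works well if Nature can conceal all these beliefs together, because every user's benchmark then includes all of them. It can instead be justified by one common score. This works well if Nature can conceal little in total, because the common score is then cheap. The next lemma divides each belief between the two methods, at a cost of $\sqrt N$.

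**Lemma 3.** *There are $\mu^*\in\mathcal M$ and $h\in[0,1]^N$ such that*
$$h\cdot\mu\le\sqrt N\quad\text{for all }\mu\in\mathcal M,\qquad 1-h_i\le\sqrt N\mu_i^*\quad\text{for all }i.$$

*Proof.* Let $\mu^*$ maximize $\sum_i\log(1+\sqrt N\mu_i)$ over $\mathcal M$, and put $h_i=1/(1+\sqrt N\mu_i^*)$. Since $\mathcal M$ is convex, the first-order condition gives $h\cdot\mu\le h\cdot\mu^*$ for all $\mu\in\mathcal M$. Each term $h_i\mu_i^*$ is at most $1/\sqrt N$, which proves the first claim. The second follows from $1-h_i=\sqrt N\mu_i^*h_i$. □

### 6.2 Constructing the Forecast

I use the lemma of Knaster, Kuratowski, and Mazurkiewicz [1929] in the following form. Let $S=\{z\in\mathbb R^n_+:\sum_\theta z_\theta=D\}$, and let $C_1,\dots,C_n$ be closed subsets of $S$. If every $z\in S$ belongs to some $C_\theta$ with $z_\theta>0$, then the sets have a common point.

*Proof of Theorem 2, part 1.*

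**Step 1: The grid.** Let $D=n\lceil\log_2(4n\Lambda)\rceil$ and $I=\{\lfloor z\rfloor:z\in S\}$, where rounding is coordinatewise. The coordinates of a point of $I$ lie in $\{0,\dots,D\}$, and their sum takes at most $n$ values. Hence
$$N:=|I|\le n(D+1)^{n-1}.$$

For $i\in I$, let $\lambda_i$ be the largest $\lambda$ for which there are $Q\in\Delta(\mathbf Y)$ and $P_\theta\in\mathcal P_\theta$ with $\lambda2^{i_\theta}Q\le P_\theta$ for all $\theta$. The maximum exists by compactness. It is positive because, by (1), a profile that is possible in one state is possible in all. Put
$$v^i=\lambda_i\,(2^{i_1},\dots,2^{i_n}),$$
and define $\mathcal M$ from these vectors. By the choice of $\lambda_i$, the $i$th unit vector belongs to $\mathcal M$, and $\max_{\mu\in\mathcal M}\mu_i=1$. In particular, Lemma 2 gives
$$g(v^i)\le R^*(\ell)\qquad\text{for every }i\text{ and every decision problem}.\tag{2}$$

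**Step 2: The scores.** Take $h$ and $\mu^*$ from Lemma 3. Applying Lemma 2 to $h$ gives a common score $\psi$ with $v^i\cdot\psi\ge h_i$ for all $i$ and $\|\psi\|\le\sqrt N$. Applying it to the $i$th unit vector gives a separate score $\psi^i$ with $v^i\cdot\psi^i\ge1$ and $\|\psi^i\|=1$. The score
$$s^i=\psi+(1-h_i)\psi^i$$
satisfies $v^i\cdot s^i(\mathbf y)\ge1$ at every profile.

For any score $f$, define
$$\tilde f_\theta=f_\theta+\frac1{n\Lambda}\sum_{\theta'}f_{\theta'}.$$
This operation is linear, and (1) implies $\|\tilde f\|\le2\|f\|$.

**Step 3: The fixed point.** Fix $\mathbf y$. Label each $i\in I$ with a state that maximizes $v^i_\theta\tilde s^i_\theta(\mathbf y)$. If the label is $\theta$, then
$$v^i_\theta\,\tilde s^i_\theta(\mathbf y)\ge1/n.\tag{3}$$

A state with $i_\theta=0$ is never the label. Indeed, some $\theta'$ has $i_{\theta'}\ge D/n$, so $v^i_{\theta'}\ge4n\Lambda v^i_\theta$. Writing $\Sigma>0$ for the sum of the coordinates of $s^i(\mathbf y)$, we get
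$$v^i_{\theta'}\tilde s^i_{\theta'}(\mathbf y)\ge4v^i_\theta\Sigma>2v^i_\theta\Sigma\ge v^i_\theta\tilde s^i_\theta(\mathbf y).$$

Let $C_\theta$ be the closure of the set of $z\in S$ for which $\lfloor z\rfloor$ has label $\theta$. These sets satisfy the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma. Choose a common point $z=z(\mathbf y)$ and announce
$$x(\mathbf y)\propto(2^{z_1},\dots,2^{z_n}).$$
Nothing in this construction refers to a decision problem.

**Step 4: The loss.** Fix a decision problem, a profile $\mathbf y$, a best response $a$ to $x(\mathbf y)$, and a state $\theta$. Since $z\in C_\theta$ and $I$ is finite, some $i\in I$ has label $\theta$ and satisfies $i\le z\le i+\mathbf 1$.

Rescale the announcement to $x=\lambda_i(2^{z_1},\dots,2^{z_n})$, so that $v^i\le x\le2v^i$. Then
$$v^i_\theta\,\ell(\theta,a)\le x_\theta\,\ell(\theta,a)\le g(x)\le2g(v^i).$$
By (3) and then (2),
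$$\ell(\theta,a)\le2n\,g(v^i)\,\tilde s^i_\theta(\mathbf y)\le2n\Big[R^*(\ell)\,\tilde\psi_\theta(\mathbf y)+\sum_{i'\in I}(1-h_{i'})\,g(v^{i'})\,\tilde\psi^{i'}_\theta(\mathbf y)\Big].$$
The right side no longer depends on which $i$ was selected. Taking costs, the user's worst-case loss is at most
$$4n\Big[\sqrt N\,R^*(\ell)+\sum_i(1-h_i)\,g(v^i)\Big].$$
By Lemma 3 and the first part of Lemma 2,
$$\sum_i(1-h_i)\,g(v^i)\le\sqrt N\sum_i\mu^*_i\,g(v^i)\le\sqrt N\,R^*(\ell).$$
The price is therefore at most $8n\sqrt N$. □

### 6.3 Why the Square Root Is Necessary

The lower bound arranges $K^2$ well-separated beliefs in a square. Along a row, the beliefs draw on a single allowance of probability in state 1. A user who cares about that row wants to make all her mistakes in state 1, since she then pays once instead of $K$ times. Along a column, the same is true of state 2.

Where a row meets a column, the forecast can accommodate only one of these two users, unless it distorts the belief so much that a third user is badly harmed. Some user must therefore lose a factor of order $K$. Fitting $K^2$ such beliefs into the simplex requires $\log\Lambda$ of order $K^{2/(n-1)}\log K$. Appendix A.2 gives the proof.

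## 7 Extensions and Discussions

### 7.1 Large Datasets

Suppose, as in DIL's Section 7.2, that each source consists of $t$ independent draws from $P_j$, with arbitrary correlation across sources. If single draws have likelihood ratios at most $\Lambda$, the datasets have likelihood ratios at most $\Lambda^t$. Theorem 2 gives the following.

**Corollary 1.** *In this setting, for each $t\geq1$, some deterministic forecast has price at most $Ct^{(n-1)/2}$, where $C$ depends only on $n$ and $\Lambda$.*

Thus, whenever a user's robust loss decays exponentially in $t$, her loss from the common forecast decays at the same exponential rate. The bound is uniform over users and over the number of sources.

### 7.2 Classification Problems

The lower bound uses problems with many actions and losses of very different sizes. For a simpler class, the price does not depend on $\Lambda$. In a **classification problem**, the states are partitioned into classes, the user names a class, and she loses $w_\theta\ge0$ if she is wrong in state $\theta$. Every two-action problem has this form.

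**Proposition 1.** *For any sources, there is a deterministic forecast under which the worst-case loss in every classification problem is at most $4n^3R^*(\ell)$.*

*Proof.* For each pair of states, consider the single-source tests that reject exactly one of the two. A test has two error rates, namely the probability of rejecting each state when it is true. Round these up to $\{0\}\cup\{2^{-k}:k\ge0\}$, and call the results the test's *levels*. Keep one test for each coordinatewise minimal pair of levels. The tests kept for a given pair of states have distinct levels in each coordinate.

Let $x_\theta$ be the smallest $\theta$-level among the kept tests that reject $\theta$, or 1 if there is none. The union bound gives
$$\overline E_\theta\,\mathbf 1\{x_\theta\le s\}\le2(n-1)s\qquad\text{for all }s\ge0.\tag{4}$$
Announce $x$, normalized. The event $x=0$ is null in every state, and any announcement may be used there.

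Let $\theta$ and $\theta'$ be in different classes. Ignoring losses in other states can only lower $R^*$. So, by DIL's Theorem 1, some test for this pair has $w_\theta\alpha+w_{\theta'}\beta\le R^*(\ell)$. Some kept test has levels at most $(2\alpha,2\beta)$, and it rejects one of the two states. Hence
$$\min\{w_\theta x_\theta,\ w_{\theta'}x_{\theta'}\}\le2R^*(\ell).$$
Naming the class of a state that maximizes $w_\theta x_\theta$ now shows that $g(x)\le2nR^*(\ell)$. A best response can therefore be wrong in state $\theta$ only if $w_\theta x_\theta\le2nR^*(\ell)$. By (4), each state contributes at most $4n(n-1)R^*(\ell)$ to the loss. □

### 7.3 Other Forms of Ambiguity

The proof of the upper bound used only compactness and convexity of the sets $\mathcal P_\theta$, together with (1). It therefore covers, for instance, additional linear restrictions on the correlations, ambiguous marginals and contamination neighborhoods, whenever (1) holds.

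**Theorem 3.** *Let $\mathbf Y$ be any finite set. Let $\mathcal P_1,\dots,\mathcal P_n$ be nonempty compact convex subsets of $\Delta(\mathbf Y)$ that satisfy (1), with Nature choosing separately in each state. Then the conclusion of Theorem 2, part 1, holds. In this class, the lower bound $c_n(\log\Lambda/\log\log\Lambda)^{(n-1)/2}$ on the worst-case price holds for every $n\ge2$ and all sufficiently large $\Lambda$.*

*Proof.* The upper bound is proved verbatim as in Section 6. For $n\ge3$, the lower bound follows from Theorem 2 and Lemma 1. For $n=2$, see Appendix A.3. □

The constant price in Theorem 1 is thus not a consequence of having two states alone. It relies on the additivity across thresholds that DIL establish for unknown correlation.

Three questions remain open. The bounds in Theorem 2 differ by a power of $\log\log\Lambda$. For two states, the best uniform bound on the price is only located between $9/8$ and $(1+e)/2$, although the one-sided constant $e$ is exact. Finally, I do not claim that the forecast in Theorem 2 can be computed efficiently.

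## A Appendix

### A.1 Proof of Theorem 1, Part 2

Suppose that part 1 holds with a constant $\kappa<e$. Fix $b>1$, integers $m>j_0\ge1$, and $0<\eta<\min\{1,b-1\}$. Let $\varepsilon>0$ be small given these parameters.

Source $j=1,\dots,m$ is binary. It is positive with probability
$$\alpha_j=\varepsilon b^{-j}\quad\text{in state 1},\qquad\pi_j=\frac{1-\eta^{m+1-j}}m\quad\text{in state 2}.$$
Put $(\alpha_0,\pi_0)=(1,1)$ and $(\alpha_{m+1},\pi_{m+1})=(0,0)$. For small $\varepsilon$, the slopes
$$\frac{\pi_j-\pi_{j+1}}{\alpha_j-\alpha_{j+1}},\qquad j=0,\dots,m,$$
are strictly increasing. Choose a threshold strictly between slopes $j-1$ and $j$, and call its owner user $j$. Her unique optimal single-source test follows source $j$.

Let $u_{ji}$ be the probability that user $j$ acts when only source $i$ is positive. Let $o_j$ be the probability that she acts when no source is positive. Thresholds increase with $j$, so $u_{ji}$ is nonincreasing in $j$.

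In state 1, Nature can make the positive signals disjoint. For small $\varepsilon$ this leaves probability at least $1/2$ for the profile with none. The bound on false positives gives
$$\sum_ib^{j-i}u_{ji}\le\kappa,\qquad o_j\le2\kappa\varepsilon.\tag{5}$$

In state 2, fix $j$ and consider the following correlation. On an event of probability $\pi_{j+1}$, sources $1,\dots,j$ are all positive, and the later sources are positive only within this event. For each $i\le j$, source $i$ alone is positive with probability $\pi_i-\pi_{j+1}\le\eta^{m-j}/m$. Otherwise no source is positive. This is feasible because $\sum_i\pi_i\le1$.

User $j$ must act with probability at least $\pi_j$, so
$$\frac{\eta^{m-j}(1-\eta)}m=\pi_j-\pi_{j+1}\le\frac{\eta^{m-j}}m\sum_{i\le j}u_{ji}+o_j.$$
With $\delta=\eta+2e\varepsilon m\eta^{-m}$, it follows that
$$\sum_{i\le j}u_{ji}\ge1-\delta.\tag{6}$$

By monotonicity, $u_{ji}=\sum_{t=j}^m\omega_{it}$ for some $\omega_{it}\ge0$. Summing (6) over $j>j_0$ gives
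$$\sum_i\sum_{t>j_0}\omega_{it}\,(t-i+1)_+\ge(m-j_0)(1-\delta).$$
Now sum the first inequality in (5) over all $j$, and use $b^d\ge e\,d_+\ln b$:
$$\kappa m\ge\sum_{i,t}\omega_{it}\frac{b^{t-i+1}(1-b^{-t})}{b-1}\ge e\,\frac{\ln b}{b-1}\,(1-b^{-j_0})(m-j_0)(1-\delta).$$
Choose $b$ close to 1, then $j_0$ large, then $m$ large, then $\eta$ small, and finally $\varepsilon$ small. The right side divided by $m$ can be made arbitrarily close to $e$. This contradicts $\kappa<e$. □

### A.2 Proof of Theorem 2, Part 2

Let $k\ge4$ be a perfect square, and put
$$K=k^{(n-1)/2},\qquad M=8nK^3,\qquad\varepsilon=\frac1{8nKM^{nk}}.$$
Write $[k]=\{1,\dots,k\}$.

**Step 1: Cells.** Consider a square with $K$ rows and $K$ columns. Let $s=k^{(n-3)/2}$. Index the rows by $(i_1,u)\in[k]\times[s]$ and the columns by $(i_2,u')\in[k]\times[s]$. Use a fixed bijection $[s]^2\to[k]^{n-3}$ to convert $(u,u')$ into $(i_3,\dots,i_{n-1})$, and put $i_n=nk-\sum_{\theta<n}i_\theta$.

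Each cell $c$ now has a vector $i(c)\in[nk]^n$. Define
$$b_\theta(c)=M^{-i_\theta(c)}.$$
Then $b_1$ is constant on rows, $b_2$ is constant on columns, and $\sum_cb_\theta(c)\le K^2/M<1$. The vectors $i(c)$ are distinct and have the same sum. Hence
$$\text{for all }c\ne c'\text{, some }\theta\text{ satisfies }b_\theta(c')\le b_\theta(c)/M.\tag{7}$$

**Step 2: Sources.** First define $2K+1$ noiseless sources.

- The *fine source* reports cell $c$ with probability $b_\theta(c)$ in state $\theta$.
- Each row has a *row source*. It reports cells outside the row as the fine source does, and it pools the cells of the row into one signal. In a state $\theta\ne1$, this signal has probability $\sum b_\theta(c)$, summed over the row. In state 1, its probability is just the row's common value of $b_1$.
- Each column has a *column source*, defined in the same way with state 2 in place of state 1.

In state $\theta$, each source puts its remaining probability on a signal $\theta^*$ that reveals the state.

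The actual sources follow these rules with probability $1-\varepsilon$ and send a uniformly random signal otherwise. Their likelihood ratios are at most $(K^2+n)/\varepsilon$. The logarithm of this number is at most $C_nk\log k$, where $C_n$ depends only on $n$.

Let $\mathbf y^c$ be the profile at which every source sends the signal containing cell $c$.

**Step 3: Users.** A user is specified by a set $F$ of cells, a *preferred state* $\theta_0$, and a weight $w_{\theta_0}$. All her other weights $w_\theta$ equal 1. There are three kinds.

- For each row, $F$ is the row, $\theta_0=1$ and $w_1=2$.
- For each column, $F$ is the column, $\theta_0=2$ and $w_2=2$.
- For each cell $c$ and each $\theta_0\ge3$, $F=\{c\}$ and $w_{\theta_0}=1/K$.

Her actions are the maps $\varphi:F\to\Theta$, and
$$\ell(\theta,\varphi)=\max\Big\{\frac{w_\theta}{b_\theta(c)}:c\in F,\ \varphi(c)=\theta\Big\},$$
where an empty maximum is zero. A constant map has zero loss in every state except its own value, so this is a decision problem. All losses are at most $2M^{nk}$.

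Given a cell $c'$, use (7) to send each $c\in F\setminus\{c'\}$ to a state with $b_\theta(c')\le b_\theta(c)/M$. If $c'\notin F$, this defines an action $\varphi^{c'}$ with
$$\ell(\theta,\varphi^{c'})\le\frac2{Mb_\theta(c')}\qquad\text{for all }\theta.\tag{8}$$
If $c'\in F$, we may also send $c'$ to any state $\theta'$. The resulting action $\varphi^{c',\theta'}$ satisfies
$$\ell(\theta,\varphi^{c',\theta'})\le\mathbf 1\{\theta=\theta'\}\frac{w_\theta}{b_\theta(c')}+\frac2{Mb_\theta(c')}\qquad\text{for all }\theta.\tag{9}$$

**Step 4: Benchmarks.** Let each row or column user consult her own source, and each single-cell user the fine source. She plays as follows.

- After the signal containing $F$, she plays the constant map $\theta_0$. This contributes $w_{\theta_0}$ to her noiseless loss.
- After a cell $c'\notin F$, she plays $\varphi^{c'}$. By (8), these signals contribute at most $2nK^2/M=1/(4K)$ in total.
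- After $\theta^*$, she plays an action with no loss in state $\theta$.

Noise adds at most $2n\varepsilon M^{nk}=1/(4K)$. So a single source gives a loss of at most $5/2$ to each row or column user, and at most $3/(2K)$ to each single-cell user.

**Step 5: Some user fails at every cell.** Say that a user *fails* at $c\in F$ if the action she chooses at $\mathbf y^c$ has $\varphi(c)\ne\theta_0$. Exactly $n$ users have $c\in F$. I claim that at least one of them fails, whatever is announced and however ties are broken.

Let $x$ be the announcement. Put $\xi_\theta=x_\theta/b_\theta(c)$ and $\Xi=\sum_\theta\xi_\theta>0$. Suppose that none of the $n$ users fails. The row user's action has expected loss at least $2\xi_1$ under $x$, and she weakly prefers it to $\varphi^{c,2}$. By (9),
$$2\xi_1\le\xi_2+2\Xi/M.$$
The column user similarly gives $2\xi_2\le\xi_1+2\Xi/M$. Adding,
$$\xi_1+\xi_2\le4\Xi/M.\tag{10}$$
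For $\theta\ge3$, the single-cell user weakly prefers sending $c$ to $\theta$ over sending it to 1, so $\xi_\theta\le K\xi_1$. Therefore
$$\Xi\le nK(\xi_1+\xi_2)\le4nK\Xi/M<\Xi,$$
a contradiction.

**Step 6: Failures are costly.** Fix a user and a state $\theta\ne\theta_0$. Consider the measure that gives mass $(1-\varepsilon)b_\theta(c)$ to $\mathbf y^c$ for each $c\in F$. Its marginals are dominated by the sources, for two reasons. The user's own pooled signal, if she has one, carries the full sum of the $b_\theta(c)$ when $\theta\neq\theta_0$. Every other signal contains at most one cell of $F$, and has probability at least $(1-\varepsilon)b_\theta(c)$ if it contains $c$.

By Lemma 1, Nature can dominate this measure in each state $\theta\ne\theta_0$. A failure at $c$ causes a loss of at least $1/b_\theta(c)$ in one of these states. The user's worst-case loss is thus at least
$$(1-\varepsilon)\sum_{c\in F}\Pr(\text{she fails at }c).$$

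Suppose that every user's worst-case loss is at most $\kappa$ times the loss from her best single source. Sum over the $2K$ row and column users and the $(n-2)K^2$ single-cell users. Steps 4 and 5 give
$$(1-\varepsilon)K^2\le\kappa\Big[2K\cdot\frac52+(n-2)K^2\cdot\frac3{2K}\Big]=\kappa K\Big(\frac{3n}2+2\Big).$$
Hence $\kappa\ge K/(3n)$. Since $R^*(\ell)$ is at most the loss from any single source, the same bound applies to the price.

For large $\Lambda$, take the largest perfect square $k$ with $C_nk\log k\le\log\Lambda$. Then $k$ is at least a constant, depending on $n$, times $\log\Lambda/\log\log\Lambda$. The result follows from $K=k^{(n-1)/2}$. □

### A.3 Proof of Theorem 3 for Two States

Take a $K\times K$ square with $K\ge2$, and number its cells $i(c)=1,\dots,K^2$. Put
$$M=16K^3,\qquad\varepsilon=\frac1{16KM^{K^2}},\qquad b(c)=\big(M^{-i(c)},\,M^{i(c)-K^2-1}\big).$$
Then (7) holds. Let $\mathbf Y$ consist of the cells and two signals $1^*$ and $2^*$.

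In state 1, Nature chooses any distribution $P$ on the cells and $1^*$ such that $\sum P(c)/b_1(c)\le1$ along every row. In state 2, she chooses any distribution on the cells and $2^*$ such that $\sum P(c)/b_2(c)\le1$ along every column. The chosen distribution is then mixed with the uniform distribution on $\mathbf Y$, which receives weight $\varepsilon$. The resulting sets are compact and convex, and they satisfy (1) with $\Lambda=(K^2+2)/\varepsilon$. Thus $\log\Lambda=O(K^2\log K)$.

Take the row and column users of Appendix A.2. Each can play $\varphi^{c,\theta_0}$ after $c\in F$, play $\varphi^c$ after $c\notin F$, and play an action with no loss in state $\theta$ after $\theta^*$. By (8), (9) and the constraint along $F$,
$$R^*(\ell)\le2+\frac{4K^2}M+4\varepsilon M^{K^2}\le\frac52.$$

Now $\Xi=\xi_1+\xi_2$, so (10) is impossible. At every cell, the row user or the column user therefore fails. A row meets each column once, so in state 2 Nature can give every cell of a given row probability at least $(1-\varepsilon)b_2(c)$. The same holds for columns in state 1. As in Step 6, a forecast with price $\kappa$ satisfies $(1-\varepsilon)K^2\le5\kappa K$. Hence $\kappa\ge K/6$. Choosing $K$ as large as a given $\Lambda$ permits yields $\kappa\ge c_2(\log\Lambda/\log\log\Lambda)^{1/2}$. □
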